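\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\U}{\mathbb U}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\intercal}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Verifying Control Invariance of H-Polytopes is Hard for All but Two Classes of Controllable Systems with Many Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the controllable discrete-time linear systems for which it is hard to verify control invariance of an H-polytope. The problem is tractable if the number $m$ of inputs is fixed, if the state matrix has rank at most one, or if it equals $aI$ with $a\ge0$ (with $0\le a\le1$ when the input set is given by its vertices). Every other controllable system encodes unsatisfiability of arbitrary 3-CNF formulas in $\Omega(m)$ variables. If there are at least $m+2$ states, this holds for every input polytope with the origin in its interior. Moreover, for every controllable system with at least $m^4+m$ states, verification remains hard when each constraint may be widened by the factor $m^{1/2-\varepsilon}$. The exponent $1/2$ is optimal.
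\end{abstract}

\noindent\textbf{Keywords:} Linear Systems, Set Invariance, Complexity Dichotomy, Hardness of Approximation

\section{Introduction}

A control invariant set is a region in which a controller can hold the state forever while respecting its input limits. Such sets underlie most guarantees in constrained control~\cite{Blanchini}. For a linear system, a candidate polytope given by its vertices can be tested by linear programming~\cite{Gutman}. For a candidate given by inequalities, Villanueva and Houska~\cite{VH} recently proved that the test is \textsc{coNP}-complete. A related result for distributions of Markov decision processes is due to Akshay, Genest, and Vyas~\cite{AGV}.

The reduction in~\cite{VH} stores a hard containment problem~\cite{FO} in the input matrix, so the system changes with the instance. A remark there indicates that this system can be perturbed into a controllable one. In applications, however, the system is given, and the designer chooses the sets. The known result does not say whether verification is hard for, say, a bank of double integrators. This leads to our question: For which systems is verification hard, and does it help to tolerate violations of the constraints?

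Approximate versions of several neighboring problems have been studied. Zonotope containment has a tight approximation ratio in the oracle model~\cite{ERRS}. Norm maximization over polytopes~\cite{Brieden} and subspace distortion~\cite{Bhattiprolu} are hard to approximate. Affine policies have a square-root guarantee in two-stage robust optimization~\cite{BG}. None of these results concerns a prescribed system.

\subsection*{Contribution}

Theorem~\ref{thm:main} answers the first part of the question for all controllable systems. Apart from two explicit classes, for which verification is polynomial, \emph{each} system with $m$ inputs is as hard as unsatisfiability in $\Omega(m)$ variables. Theorem~\ref{thm:gap} addresses the second part. For each controllable system with enough states, hardness persists up to the tolerance factor $m^{1/2-\varepsilon}$, whereas a linear program handles the factor $1+\lceil\sqrt m\rceil$. All reductions are deterministic and run in polynomial time. Consequences for maximal control invariant sets and for invariance certificates are given in Corollary~\ref{cor}.

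\section{Preliminaries}

This section fixes the notation and states the results that we use without proof.

\subsection{Complexity Classes}

A \emph{formula} is a conjunction of clauses with three literals each. It has \emph{size $N\ge2$} if it has at most $N$ variables and at most $N$ clauses. Unsatisfiability of formulas is \textsc{coNP}-complete.

A parameter, such as the number of inputs, is \emph{constructibly unbounded} on a family of systems if a polynomial-time algorithm, given $j$ in unary, returns a member whose parameter is at least $j$. We need one explicit combinatorial object, which is a special case of~\cite[Thm.~1.3]{GUV}.

\begin{theorem}[Guruswami, Umans, and Vadhan, 2009]\label{thm:GUV}
Fix $\gamma>0$. Given $2\le K\le f$, one can construct, in time polynomial in $f$, maps $h_1,\dots,h_\Delta$ from $\{1,\dots,f\}$ to a set of size at most $\Delta^2K^{1+\gamma}$, where $\Delta\le(\log 2f)^{O(1)}$, such that $|\bigcup_jh_j(S)|\ge\Delta K/2$ whenever $|S|=K$.
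\end{theorem}

\subsection{Polytope Representations}

An H-polytope is a nonempty bounded set $\{x\mid Hx\le h\}$, and a V-polytope is the convex hull of a given list of points. A set has a \emph{lift with $d$ variables} if it is obtained from an H-polytope by deleting $d$ coordinates. Sums and differences of sets are elementwise. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\dist$ for the corresponding distance.

We use the following case of the sensitivity theorem~\cite[Thm.~10.5]{Schrijver}, and the projection theorem of~\cite{KS}.

\begin{theorem}[Sensitivity]\label{thm:sens}
Let $F$ have $d$ columns and entries in $\{0,\pm1\}$, let $Fw\le g$ be solvable, and let $\xi\ge0$. Every solution of $Fw\le g+\xi\mathbf 1$ is within distance $d\cdot d!\cdot\xi$ of a solution of $Fw\le g$.
\end{theorem}

\begin{theorem}[Kadec and Snobar, 1971]\label{thm:KS}
Every $m$-dimensional subspace of a normed space is the range of a linear projection of norm at most $\sqrt m$.
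\end{theorem}

\subsection{Control Invariance}

We study the system
\begin{equation}\label{eq:sys}
x^+=Ax+Bu,\qquad x\in\R^n,\quad u\in\U\subseteq\R^m,
\end{equation}
where $\U$ is a polytope, and we put $W=\im B$.

\begin{definition}
A set $X$ is \emph{control invariant} if $AX\subseteq X-B\U$. It is \emph{freely invariant} if $AX\subseteq X+W$, that is, if it is control invariant for unconstrained inputs.
\end{definition}

\begin{assumption}[Input Data]\label{ass}
All data are rational and encoded in binary. The pair $(A,B)$ is controllable, and $\rank B=m$.
\end{assumption}

This assumption is in force throughout. By Brunovsk\'y's theorem~\cite{Brunovsky}, there is a basis consisting of $m$ chains $e_{i,0},\dots,e_{i,n_i-1}$ such that
\begin{equation}\label{eq:brun}
W=\operatorname{span}\{e_{1,0},\dots,e_{m,0}\},\qquad Ae_{i,j}\equiv e_{i,j+1}\pmod W,
\end{equation}
where $e_{i,n_i}=0$. Luenberger's construction~\cite{Luenberger} yields a rational basis of this kind in polynomial time, since it only selects independent columns of the controllability matrix and inverts matrices.

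\begin{lemma}\label{lem:scale}
Let $\U$ contain the origin in its interior. Given an H-polytope $X$, one can compute $\theta>0$ in polynomial time such that $\theta X$ is control invariant if and only if $X$ is freely invariant.
\end{lemma}

\begin{proof}
Free invariance is unaffected by scaling. An input that moves a point of $\theta X$ into $\theta X$ satisfies $Bu\in\theta(X-AX)$. As $B$ is injective, this gives $\|u\|_1\le\theta R$ for a number $R$ computable by linear programming. Choose $\theta$ so that $\U$ contains the $2m$ vertices of this $\ell_1$-ball.
\end{proof}

\section{Verification of Control Invariance}

Call System~\eqref{eq:sys} \emph{exceptional} if
\begin{itemize}
\item $\rank A\le1$; or
\item $A=aI$, where $a\ge0$ if input sets are given in H-representation, and $0\le a\le1$ if they are given in V-representation.
\end{itemize}

\begin{theorem}\label{thm:main}
For either representation of the input set, the following hold.
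\begin{enumerate}
\item[(a)] Control invariance of H-polytopes can be verified in polynomial time for exceptional systems, and for systems with a fixed number of inputs.
\item[(b)] Given any non-exceptional system and any formula $\varphi$ in $N$ variables with $m\ge3N+14$, one can compute in polynomial time an H-polytope $X$ and an input polytope $\U$ such that $X$ is control invariant if and only if $\varphi$ is unsatisfiable.
\item[(c)] If $n\ge m+2$, the set $\U$ in (b) may be prescribed to be any polytope with the origin in its interior.
\end{enumerate}
In particular, verification is \textsc{coNP}-complete on every family of non-exceptional systems on which $m$ is constructibly unbounded.
\end{theorem}

We first encode the formula as a containment between two polygons with small lifts. We then place these polygons in an arbitrary system, using the inputs to reset the lifting variables at every step. The tractable cases come last.

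\subsection{A Planar Containment Problem}

The next lemma describes a parabola by repeated folding, a device of Ben-Tal and Nemirovski~\cite{BTN} and Yarotsky~\cite{Yarotsky}. That a single concave square can hide an \textsc{NP}-hard problem goes back to Pardalos and Vavasis~\cite{PV}. We write a literal as a pair $(i,\varsigma)$, where $\varsigma=1$ for the $i$th variable and $\varsigma=-1$ for its negation.

\begin{lemma}\label{lem:planar}
From a formula $\varphi$ in $N$ variables, one can compute in polynomial time lifts of two polygons $Q_1,Q_2\subseteq[0,1]^2$, with $3N+6$ variables in total, such that
\begin{enumerate}
\item[(i)] $Q_j$ contains $e_1=(1,0)$ and $e_2=(0,1)$, and $Q_j=(Q_j-\R^2_+)\cap\R^2_+$;
\item[(ii)] $Q_1\subseteq Q_2$ if and only if $\varphi$ is unsatisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t_0=\sigma_0=0$ and define the affine functions
\[
b_i=\frac{1+t_{i-1}}2,\qquad \sigma_i=\frac{1+2t_{i-1}+\sigma_{i-1}}4
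\]
of $t_1,t_2,\dots$. Let $Z_\ell=\{t\in\R^\ell\mid |t_i|\le b_i\text{ for all }i\}$. On $Z_\ell$, induction gives $|t_i|\le1-2^{-i}$, $b_i\ge2^{-i}$, and
\begin{equation}\label{eq:fold}
\sigma_\ell-t_\ell^2=\sum_{i=1}^\ell4^{i-\ell}\,(b_i^2-t_i^2)\ \ge\ 0.
\end{equation}
Each choice of signs in $t_i=\pm b_i$ gives a point with $\sigma_\ell=t_\ell^2$. At these points, $t_\ell$ runs through all odd multiples of $2^{-\ell}$ in $(-1,1)$.

Let $Z_\varphi$ consist of the points of $Z_N$ that satisfy
\[
\sum_{(i,\varsigma)\in C}(b_i+\varsigma t_i)\ \ge\ 2^{1-N}\qquad\text{for every clause }C.
\]
With the affine map $\Lambda(t,\sigma)=\frac14(3+2t-\sigma,\ 3-2t-\sigma)$, set
\[
S_1=\{\Lambda(t_N,\sigma_N)\mid t\in Z_\varphi\},\qquad
S_2=\{\Lambda(t_{2N},\sigma_{2N}+16^{-N})\mid t\in Z_{2N}\},
\]
and
\[
Q_j=\big(\conv(S_j\cup\{e_1,e_2\})-\R_+^2\big)\cap\R_+^2.
\]
Both coordinates of $\Lambda(t,\sigma)$ are at most $1$ when $\sigma\ge t^2$. Hence $Q_j\subseteq[0,1]^2$, and (i) holds. Introducing three convex weights and homogenizing the inequalities gives lifts with $N+3$ and $2N+3$ variables.

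Suppose that $\varphi$ is unsatisfiable, and let $t\in Z_\varphi$. The signs of the $t_i$, with zero counted as positive, violate some clause. The terms of its inequality are $b_i-|t_i|$, so one of them is at least $2^{-N-1}$. By~\eqref{eq:fold},
\[
\sigma_N-t_N^2\ \ge\ 4^{i-N}\,2^{-N-1}\,2^{-i}\ \ge\ 8^{-N}.
\]
On the other hand, $t_N$ lies between two adjacent odd multiples of $4^{-N}$ in $(-1,1)$. Interpolating between the corresponding points of $Z_{2N}$ shows that $S_2$ contains a point $\Lambda(t_N,\sigma)$ with $\sigma\le t_N^2+2\cdot16^{-N}\le\sigma_N$. This point dominates $\Lambda(t_N,\sigma_N)$. Thus $Q_1\subseteq Q_2$.

Suppose that $\varphi$ is satisfiable. Choosing the signs according to a satisfying assignment gives $\Lambda(t_*,t_*^2)\in Q_1$ for some $|t_*|<1$. The vector $y=(1+t_*,1-t_*)$ is positive, and
\[
2y^\tr\Lambda(t,\sigma)=3+t_*^2-(\sigma-t^2)-(t-t_*)^2.
\]
The right side equals $3+t_*^2$ at $(t_*,t_*^2)$. It is smaller on $S_2$, at $e_1=\Lambda(1,1)$, and at $e_2=\Lambda(-1,1)$. Hence $\Lambda(t_*,t_*^2)\notin Q_2$.
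\end{proof}

\subsection{Hardness}

\paragraph{Placing polygons in a system.}
Let $\pi:\R^n\to\R^2$ be a rational linear surjection with $\ker\pi\subseteq W$, and put
\[
S=\{(\pi Ax,\pi x)\mid x\in\R^n\}\subseteq\R^4.
\]
Let $R_1,R_2$ be polygons with lifts that have at most $3N+10\le n-4$ variables in total. Extend a basis of the span of the rows of $\pi$ and $\pi A$ to a coordinate system on $\R^n$. Use the new coordinates as lifting variables for the conditions $\pi Ax\in R_1$ and $\pi x\in R_2$, and confine unused ones to $[-1,1]$. This gives a bounded set $X$ in H-representation with
\begin{equation}\label{eq:shadow}
\{(\pi Ax,\pi x)\mid x\in X\}=S\cap(R_1\times R_2).
\end{equation}
Let $\Omega\subseteq\pi W$ be a point, a segment, or a square, and allow all inputs with $\pi Bu\in\Omega$. These inputs can change the successor by any element of $\ker\pi$. Therefore $X$ is control invariant if and only if
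\begin{equation}\label{eq:planar}
\pi AX\subseteq\pi X-\Omega.
\end{equation}

This input set can be made bounded. Write $W=\ker\pi\oplus W'$, and let $\Omega'\subseteq W'$ be the preimage of $\Omega$. Only inputs with $Bu\in X-AX$ matter. We may thus take $B\U=\Sigma+\Omega'$, where $\Sigma\subseteq\ker\pi$ is a simplex containing the $\ker\pi$-component of each point of $(X-AX)\cap W$. Both representations of this $\U$ can be computed in polynomial time.

In each of the following four cases, we make~\eqref{eq:planar} equivalent to $Q_1\subseteq Q_2$.

\begin{enumerate}
\item \emph{$S=\R^4$.} Take $R_j=Q_j$ and $\Omega=\{0\}$. By~\eqref{eq:shadow}, $\pi AX=Q_1$ and $\pi X=Q_2$.

\item \emph{$S$ is the hyperplane $(\pi Ax)_2=(\pi x)_1$.} Make the same choice. Each coordinate ranges over exactly $[0,1]$ on each $Q_j$, so again $\pi AX=Q_1$ and $\pi X=Q_2$.

\item \emph{$S$ is the hyperplane $(\pi Ax)_1=a(\pi x)_1$ with $a\ne0$, and $e_1\in\pi W$.} Choose $L_1,L_2\ge0$ with $|a|(1+L_2)=1+L_1$, and then $c$ with $a[-L_2,1]=[-L_1,1]-c$. Take
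\[
\Omega=[c,c+L_1]\,e_1,\qquad R_1=Q_1-\Omega,\qquad R_2=Q_2-[0,L_2]\,e_1.
\]
The ranges of the first coordinates match, so $\pi AX=R_1$ and $\pi X=R_2$. If $Q_1\subseteq Q_2$, then~\eqref{eq:planar} holds. Conversely, \eqref{eq:planar} gives $Q_1-ce_1\subseteq R_2-\Omega$. Then $Q_1\subseteq Q_2-\R^2_+$, and $Q_1\subseteq Q_2$ by Lemma~\ref{lem:planar}(i).

\item \emph{$A=aI$ with $a<0$, and $W=\R^n$.} Take $\Omega=[0,L]^2$ with $L=\max\{|a|,1/|a|\}$, and $R_j=Q_j-\Omega$. Both $aQ_2$ and $a^{-1}Q_1$ lie in $-\Omega\subseteq R_1\cap R_2$. Hence
\[
Q_1\subseteq\pi AX\subseteq Q_1-\Omega,\qquad Q_2\subseteq\pi X\subseteq Q_2-\Omega,
\]
and the equivalence follows as in Case~3.
\end{enumerate}

It remains to cover every non-exceptional system.

\paragraph{Systems with $n\ge m+2$.}
By Lemma~\ref{lem:scale}, it suffices to treat free invariance. In the coordinates~\eqref{eq:brun}, the values $x_{i,0}^+$ are arbitrary and $x_{i,j}^+=x_{i,j-1}$ for $j\ge1$. Keep a nonempty initial segment of every chain, with $m+2$ coordinates in total. For this truncated system, let $\pi$ select the two coordinates with $j\ge1$. Up to renumbering, either
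\[
\pi x=(x_{1,1},x_{2,1}),\quad\pi Ax=(x_{1,0},x_{2,0}),
\]
or
\[
\pi x=(x_{1,1},x_{1,2}),\quad\pi Ax=(x_{1,0},x_{1,1}).
\]
These are Cases~1 and~2, and the condition $\pi Bu=0$ does not restrict the input. We obtain a polytope $X'$ that is freely invariant if and only if $\varphi$ is unsatisfiable. Let $R$ bound $\|x\|$ on $X'$. Each discarded coordinate copies its predecessor, so $X'\times[-R,R]^{n-m-2}$ is freely invariant for the full system exactly when $X'$ is for the truncated one. This proves (c), and also (b) for these systems.

\paragraph{Systems with $n\le m+1$ and $A$ not a multiple of $I$.}
If $n=m$, choose $y_1\ne0$ that is not an eigenvector of $A^\tr$. If $n=m+1$, let $y_1$ span $W^\perp$; by controllability, it is not an eigenvector of $A^\tr$. Since $n\ge3$ and $\rank A\ge2$, we can choose $y_2$ outside two proper subspaces so that
\[
y_2\notin\operatorname{span}\{y_1,A^\tr y_1\},\qquad A^\tr y_2\notin\operatorname{span}\{A^\tr y_1\}.
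\]
Let $\pi$ have the rows $y_1^\tr,y_2^\tr$. Then $\ker\pi\subseteq W$, both $\pi$ and $\pi A$ are surjective, and $\dim S\ge3$.

If $\dim S=4$, Case~1 applies. Otherwise $S$ is given by one relation $\ell_1(\pi Ax)=\ell_2(\pi x)$, with nonzero linear forms $\ell_1,\ell_2$. If they are independent, use $(\ell_2,\ell_1)$ as coordinates on the plane; this is Case~2. If $\ell_2=a\ell_1$, then $\ell_1\pi$ is a left eigenvector of $A$. By controllability, some $b\in\pi W$ has $\ell_1(b)=1$. Choose coordinates on the plane whose first member is $\ell_1$ and in which $b=e_1$; this is Case~3.

\paragraph{Systems with $A=aI$.}
Controllability forces $n=m$, and $a<0$ is Case~4. There remains $a>1$ with $\U$ in V-representation. Compact convex summands can be cancelled from an inclusion, as one sees from support functions. Since $aX=X+(a-1)X$, invariance is equivalent to
\begin{equation}\label{eq:cancel}
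(a-1)X\subseteq-B\U.
\end{equation}
This is the containment problem of~\cite{FO}, for which we give a reduction in dimension $N$. Let
\[
Y=\Big\{y\in[-1,1]^N\ \Big|\ \sum_{(i,\varsigma)\in C}\varsigma y_i\ge-1\text{ for every clause }C\Big\}.
\]
A satisfying assignment gives $y\in Y$ with $\|y\|_1=N$. If there is none, the signs of each $y\in Y$ violate a clause, so some $|y_i|\le1/3$. Thus $[-1,1]^N\subseteq(N-\frac12)Y^\circ$ if and only if $\varphi$ is unsatisfiable. The polar $Y^\circ$ is the convex hull of the outer normals of the displayed inequalities, including those of the cube. Taking $X=[-1,1]^N\times\{0\}$ and $-B\U=(a-1)(N-\frac12)Y^\circ\times\{0\}$ completes the proof of (b).

\subsection{Tractability and Completeness}

If $\rank A\le1$, then $AX$ is a point or a segment. Linear programming finds its endpoints and tests whether they lie in $X-B\U$. If $A=aI$ with $0\le a\le1$, cancelling $aX$ turns invariance into the linear feasibility problem $0\in(1-a)X-B\U$. If $a>1$ and $\U$ is an H-polytope, then $B$ is invertible, and~\eqref{eq:cancel} requires one linear program per inequality of $\U$.

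For fixed $m$, the standard projection method is polynomial. Convert $\U$ to H-representation, and eliminate $u$ from $Ax+Bu\in X$, $u\in\U$ by $m$ Fourier--Motzkin steps. Then check each resulting inequality on $X$. This proves (a).

Finally, the verification problem belongs to \textsc{coNP} by~\cite[Thm.~2]{VH}. Together with (b), this gives the last assertion of Theorem~\ref{thm:main}. \qed

\begin{remark}
For example, verification is \textsc{coNP}-complete for $m$ decoupled double integrators with $\U=[-1,1]^m$, where $X$ is the only other datum. When $\U$ is part of the instance, it is \textsc{coNP}-complete for $x^+=-x+u$ but polynomial for $x^+=x+u$.
\end{remark}

\section{Verification with a Tolerance}

The polygons of Lemma~\ref{lem:planar} violate containment by exponentially small amounts. We now show that, for systems with more states, even very large violations are hard to detect.

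We measure the violation of a constraint relative to its range. For $X=\{x\mid Hx\le h\}$, let $\bar h_i$ and $\hat h_i$ be the midpoint and the half-length of the interval $H_iX$. For $\rho\ge1$, put
\[
X_\rho=\{x\mid |H_ix-\bar h_i|\le\rho\,\hat h_i\text{ for all }i\}.
\]
Then $X_1=X$, and $X_\rho=\rho X$ if $X=-X$. Define $\U_\rho$ likewise for an H-polytope $\U$. We call $X$ \emph{$\rho$-invariant} if $AX\subseteq X_\rho-B\U_\rho$. \emph{Verification with tolerance $\rho$} is the task of accepting every control invariant $X$ and rejecting every $X$ that is not $\rho$-invariant. Set
\[
k=\min\big\{m,\ \lfloor(n-m)^{1/4}\rfloor\big\}.
\]

\begin{theorem}\label{thm:gap}
\leavevmode
\begin{enumerate}
\item[(a)] Verification with tolerance $1+\lceil\sqrt m\rceil$ can be done in polynomial time.
\item[(b)] For every $\varepsilon\in(0,\frac12)$ there is a constant $c$ with the following property. Given any system, any input polytope with the origin in its interior, and a formula $\varphi$ of size $N$ with $k\ge N^c$, one can compute in polynomial time an H-polytope $X$ with the origin in its interior such that:
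\begin{itemize}
\item if $\varphi$ is unsatisfiable, then $X$ is control invariant;
\item if $\varphi$ is satisfiable, then some $x\in X$ has $Ax+Bu\notin X_\rho$ for all $u\in\R^m$, where $\rho=k^{1/2-\varepsilon}$.
\end{itemize}
\end{enumerate}
In particular, verification with tolerance $m^{1/2-\varepsilon}$ is \textsc{coNP}-hard on every family of systems with $n\ge m^4+m$ on which $m$ is constructibly unbounded.
\end{theorem}

For (b), we build a polytope whose Euclidean radius, in some of its coordinates, reveals satisfiability. We convert this into a gap in the distance from a $k$-dimensional subspace, which plays the role of the inputs. A change of coordinates then carries the construction to the given system. Part (a) is proved at the end of the section. Throughout, $\gamma\in(0,1)$ is a fixed rational number.

\subsection{A Polytope with a Euclidean Gap}

\begin{lemma}\label{lem:hash}
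There is $c=c(\gamma)$ such that, given a formula $\varphi$ of size $N$ and $k\ge N^c$, one can construct in time polynomial in $k$ a polytope
\[
P=\{w=(p,v)\mid Fw\le g\}\subseteq[-1,1]^d,\qquad v\in\R^f,\quad k<f\le d\le k^4/4,
\]
where $F$ has entries in $\{0,\pm1\}$ and $g$ in $\{0,1\}$, with these properties.
\begin{enumerate}
\item[(i)] If $\varphi$ is satisfiable, there is a set $J$ of more than $k$ indices such that every $v\in[-1,1]^f$ supported on $J$ occurs in a point of $P$.
\item[(ii)] If $\varphi$ is unsatisfiable, then $\|v\|_2\le k^\gamma$ on $P$.
\end{enumerate}
\end{lemma}

The vector $v$ has one block for each of about $k$ hash functions of the assignment, and one coordinate per hash value. This layout is borrowed from recent reductions for lattice problems by OpenAI and by Hair and Sahai; see~\cite{HS}. The vector $p$ consists of consistent local distributions, as in~\cite{SA}. The hash is computed along a binary tree. An independent seed at each level would give a polytope of superpolynomial size. We instead reuse one seed at all levels, reading it causally with the help of a tree code in the sense of Schulman~\cite{Schulman}.

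\begin{proof}
We may assume $N=2^D$. Fix an integer $b\ge8/\gamma$, put $\eta=4/b$, and fix a prime $q>b$ so large that
\[
\lambda=\tfrac12(q/b)^{1-\eta}\ \ge\ q^{1-\gamma}.
\]
Note that $\lambda\ge1$ and $2\lambda\le q$. Choose $r$ such that $M=q^r$ satisfies $k<M\le qk$. For a word $s$ of length $r$, let $\tau(s)\in\{0,\dots,r\}$ be its number of leading zero symbols.

\emph{Step 1: The tree code.}
For $G_0,\dots,G_{r-1}\in\F_q^{b\times2}$ and $s\in(\F_q^2)^r$, let $c_t(s)=\sum_{j=1}^tG_{t-j}s_j$. We require:
\begin{equation}\label{eq:tree}
\begin{gathered}
\text{if }\tau(s)=a\text{ and }a+\ell\le r,\text{ then at least }(1-\eta)\ell\\
\text{of the vectors }c_{a+1}(s),\dots,c_{a+\ell}(s)\text{ are nonzero.}
\end{gathered}
\end{equation}
By shift invariance it suffices to consider $a=0$. For random $G_j$ and fixed $s_1\ne0,s_2,\dots,s_\ell$, the vectors $c_1,\dots,c_\ell$ are independent and uniform. More than $\eta\ell$ of them vanish with probability at most $2^\ell q^{-4\ell}$. Since $\sum_{\ell\ge1}q^{2\ell}2^\ell q^{-4\ell}<1$, suitable matrices exist. There are only $M^{2b}$ candidates and $M^2$ words, so exhaustive search finds them in polynomial time.

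\emph{Step 2: A causal hash.}
Read $c_t(s)$ as the coefficients of a polynomial of degree less than $b$. For a seed $\beta\in\F_q^r$, define the linear map $\Gamma_\beta:(\F_q^2)^r\to\F_q^r$ by
\[
\Gamma_\beta(s)_1=0,\qquad\Gamma_\beta(s)_{t+1}=c_t(s)(\beta_{t+1})\quad(1\le t<r).
\]
Let $\beta$ be uniform, $s$ a random word, and $\mathcal A$ an event. Suppose that, for each $t<r$, the symbol $\beta_{t+1}$ is independent of the $\sigma$-algebra $\mathcal F_t$ generated by $\mathcal A$, $\beta_1,\dots,\beta_t$, and $s_1,\dots,s_t$. We claim that
\begin{equation}\label{eq:delay}
\E\big[1_{\mathcal A}\,\lambda^{\tau(\Gamma_\beta(s))}\big]\ \le\ q\,\E\big[1_{\mathcal A}\,\lambda^{\tau(s)}\big].
\end{equation}
We prove this separately on each event $\mathcal A_a=\mathcal A\cap\{\tau(s)=a\}$. The case $a=r$ is immediate. For $a<r$, we have $\mathcal A_a\in\mathcal F_{a+1}$, and $\tau(\Gamma_\beta(s))\ge a+1$ on $\mathcal A_a$. Put $Y_t=1$ if $c_t(s)=0$, and $Y_t=(q/b)\,1_{\{c_t(s)(\beta_{t+1})=0\}}$ otherwise. Then $Y_t$ is $\mathcal F_{t+1}$-measurable. A nonzero $c_t(s)$ has fewer than $b$ roots, so $\E[Y_t\mid\mathcal F_t]\le1$. Hence, for $0\le\ell<r-a$,
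\[
\E\big[1_{\mathcal A_a}Y_{a+1}\cdots Y_{a+\ell}\big]\le\Pr[\mathcal A_a].
\]
On $\mathcal A_a\cap\{\tau(\Gamma_\beta(s))=a+1+\ell\}$, the product is at least $(2\lambda)^\ell$ by~\eqref{eq:tree}. This event therefore has probability at most $(2\lambda)^{-\ell}\Pr[\mathcal A_a]$. Multiplying by $\lambda^{a+1+\ell}$ and summing over $\ell$ gives at most $2\lambda^{a+1}\Pr[\mathcal A_a]\le q\lambda^a\Pr[\mathcal A_a]$. This proves~\eqref{eq:delay}.

\emph{Step 3: The polytope.}
Place the variables $z_1,\dots,z_N$ of $\varphi$ at the leaves of a complete binary tree of depth $D$. For each clause $C$, internal node $\nu$, and seed $\beta$, introduce a table $p_{C,\nu,\beta}(\alpha,s)$. Here $\alpha$ ranges over the $0/1$ assignments to the variables of $C$ that satisfy $C$. The word $s\in(\F_q^2)^r$ is viewed as a pair $(s^0,s^1)$ of words over $\F_q$, one for each child of $\nu$. Impose the following constraints.
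\begin{enumerate}
\item[(P1)] The tables are nonnegative and have a common total mass, which is at most $1$.
\item[(P2)] For all $C,\nu,t$, the marginal of $(\alpha,s_1,\dots,s_t)$ under $p_{C,\nu,\beta}$ depends on $\beta$ only through $\beta_1,\dots,\beta_t$.
\item[(P3)] If child $j$ of $\nu$ is an internal node $\nu'$, then the law of $(\alpha,s^j)$ under $p_{C,\nu,\beta}$ equals the law of $(\alpha,\Gamma_\beta(s))$ under $p_{C,\nu',\beta}$. If child $j$ is a variable $z_i$ of $C$, then $p_{C,\nu,\beta}$ vanishes unless $s^j=(\alpha_i,0,\dots,0)$.
\item[(P4)] At the root, the law $\mu_\beta$ of $\Gamma_\beta(s)$ is the same for all clauses. The law $\mu^i_\beta$ of $(\alpha_i,\Gamma_\beta(s))$ is the same for all clauses containing $z_i$.
\item[(P5)] $|v_{\beta,\omega}|\le\mu_\beta(\omega)$ for all $\beta,\omega\in\F_q^r$.
\end{enumerate}
These are polynomially many linear constraints of the required form. We have $f=M^2$ and $d\le9N^2M^3\le k^4/4$ when $c$ is large.

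\emph{Step 4: Proof of (i).}
Let $z$ satisfy $\varphi$, and fix $\beta$. Label leaf $i$ by $(z_i,0,\dots,0)$, and label each internal node by $\Gamma_\beta$ applied to the labels of its children. The first $t$ symbols of each label depend only on $\beta_1,\dots,\beta_t$. Let $p_{C,\nu,\beta}$ be the unit mass at the restriction of $z$ and the labels of the children of $\nu$. Then (P1)--(P4) hold, and every $\mu_\beta$ is a unit mass. Let $J$ consist of the $M$ pairs with $\mu_\beta(\omega)=1$.

\emph{Step 5: Proof of (ii).}
If the common mass is zero, then $v=0$. Otherwise we may rescale it to $1$. Fix a variable $z_i$ and a clause $C$ containing it. For an ancestor $\nu$ of leaf $i$, draw $\beta$ uniformly, and then draw $(\alpha,s)$ and $(\tilde\alpha,\tilde s)$ independently from $p_{C,\nu,\beta}$. Put $\mathcal A=\{\alpha_i\ne\tilde\alpha_i\}$ and
\[
\Phi(\nu)=\E\big[1_{\mathcal A}\,\lambda^{\tau(\Gamma_\beta(s-\tilde s))}\big].
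\]
By (P2), the conditional law of $\alpha$, $\tilde\alpha$, and the first $t$ symbols of $s$ and $\tilde s$, given $\beta$, depends only on $\beta_1,\dots,\beta_t$. So~\eqref{eq:delay} applies to $s-\tilde s$. If child $j$ of $\nu$ leads to leaf $i$, then $\tau(s-\tilde s)\le\tau(s^j-\tilde s^j)$ gives
\[
\Phi(\nu)\le q\,\E\big[1_{\mathcal A}\,\lambda^{\tau(s^j-\tilde s^j)}\big].
\]
By (P3) and linearity of $\Gamma_\beta$, the last expectation equals $\Phi(\nu')$ if that child is an internal node $\nu'$. It equals $\Pr[\mathcal A]\le1$ if the child is the leaf. Thus $\Phi\le q^D$ at the root. Keeping only the outcomes with $\Gamma_\beta(s)=\Gamma_\beta(\tilde s)$, we obtain
\begin{equation}\label{eq:collision}
\sum_{\beta,\omega}2\,\mu^i_\beta(0,\omega)\,\mu^i_\beta(1,\omega)\ \le\ Mq^D\lambda^{-r}\ \le\ q^DM^\gamma.
\end{equation}

Now fix $(\beta,\omega)$, and give each variable that occurs in $\varphi$ a value $z_i$ with $\mu_\beta^i(z_i,\omega)\ge\mu_\beta(\omega)/2$. This assignment violates some clause $C$. Every $\alpha$ in the root table of $C$ differs from it on one of at most three variables. By (P4), one of these has $\mu_\beta^i(1-z_i,\omega)\ge\mu_\beta(\omega)/3$, and hence
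\[
\mu_\beta(\omega)^2\le6\,\mu^i_\beta(0,\omega)\,\mu^i_\beta(1,\omega).
\]
Summing~\eqref{eq:collision} over $i$ gives $\|v\|_2^2\le3Nq^DM^\gamma$. Since $q^D=N^{\log_2q}$, this is at most $k^{2\gamma}$ when $c$ is large.
\end{proof}

\subsection{The Input Subspace}

Random subspaces satisfy the next lemma~\cite{Kashin}. To keep the reduction deterministic, we combine expanders with DeVore's incoherent vectors~\cite{DeVore}, in the spirit of~\cite{GLR}.

\begin{lemma}\label{lem:subspace}
For large $k$ and $k\le f\le k^4$, one can compute in time polynomial in $k$ a rational subspace $E\subseteq\R^f$ of dimension $k$ such that $\dist(v,E)\le k^{-1/2+\gamma}\|v\|_2$ for all $v$.
\end{lemma}

\begin{proof}
Since $\dist(v,E)=\max\{y^\tr v\mid y\perp E,\ \|y\|_1\le1\}$, it suffices to find at most $k$ homogeneous linear equations that imply $\|y\|_2\le k^{-1/2+\gamma}\|y\|_1$. Their span can then be enlarged to dimension $k$.

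Let $T$ be the largest power of two not exceeding $k^{1-\gamma}$, and let $L=\lceil\log_2f\rceil$. For each $K\in\{2,4,\dots,T\}$, choose a prime $p$ between $\sqrt{T/K}$ and $2\sqrt{T/K}$. Assign distinct polynomials over $\F_p$ of degree less than $L$ to the indices $1,\dots,f$. Let $\chi_i\in\{0,1\}^{p^2}$ be the indicator of the graph of the $i$th polynomial. Then $\chi_i^\tr\chi_i=p$, and $\chi_i^\tr\chi_j\le L$ for $i\ne j$.

For every fiber $I$ of every map supplied by Theorem~\ref{thm:GUV} for this $K$, impose $\sum_{i\in I}y_i\chi_i=0$. The total number of equations is at most $T^{1+\gamma}(\log k)^{O(1)}\le k$. Taking the inner product with $\chi_j$ gives
\begin{equation}\label{eq:fiber}
|y_j|\le L\sqrt{K/T}\,\sum_{i\in I}|y_i|\qquad(j\in I).
\end{equation}

Let $\|y\|_1=1$, and let $y_1^*\ge y_2^*\ge\dots$ be the sorted absolute values. For one of the maps, the $K$ largest coordinates meet at least $K/2$ fibers. Summing~\eqref{eq:fiber} over one such coordinate per fiber yields $y_K^*\le2L/\sqrt{KT}$. This bound also holds for $K=1$, by~\eqref{eq:fiber} with $K=2$. Consequently $(y_j^*)^2\le8L^2/(jT)$ for all $j\le T$, and
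\[
\|y\|_2^2\le\frac{8L^2(1+\ln T)}T+y_T^*\le\frac{8L^2(1+\ln T)+2L}T\le k^{-1+2\gamma}.\qedhere
\]
\end{proof}

\subsection{Hardness}

The following lemma lets a controllable system imitate a simple nilpotent one. It is an effective version of a special case of the degeneration of matrix pencils~\cite{Pokrzywa}.

\begin{lemma}\label{lem:transfer}
Let $A_0\in\mathbb Q^{n\times n}$ satisfy $A_0^2=0$ and have rank $\ell\le(n-m-1)/3$. Let $W_0\subseteq\ker A_0$ be a rational subspace of dimension $m$ with $W_0\cap\im A_0=\{0\}$. Given a rational $\delta>0$, one can compute in polynomial time an invertible matrix $T$ and a matrix $A_1$ such that
\[
TW_0=W,\qquad\|A_1\|\le\delta,\qquad\im\big(T^{-1}AT-A_0-A_1\big)\subseteq W_0.
\]
\end{lemma}

\begin{proof}
For a parameter $\zeta>0$, we construct a basis that contains a basis of $W$ and $\ell$ further disjoint pairs $(x_j,x_j')$. Modulo $W$, the matrix $A$ will map $x_j$ to $x_j'$, and every other basis vector either to zero or to $\zeta$ times a basis vector.

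A chain in~\eqref{eq:brun} with $n_i\ge3$ offers the pairs $(e_{i,1},e_{i,2}),(e_{i,3},e_{i,4}),\dots$. There are $\lfloor(n_i-1)/2\rfloor\ge(n_i-1)/3$ of them. Rescaling the vectors successively along a chain gives each link any desired nonzero weight. We use weight $1$ within a selected pair and weight $\zeta$ elsewhere. Two chains $(a,a')$ and $(b,b')$ of length two offer one pair: replace them by $\zeta a$, $\zeta b$, $x=a'+b$, and $x'=b'$. Modulo $W$,
\[
A(\zeta a)\equiv\zeta x,\qquad A(\zeta b)\equiv\zeta x',\qquad Ax\equiv x',\qquad Ax'\equiv0.
\]
Since $\sum_i(n_i-1)=n-m$ and at most one chain of length two is left over, at least $(n-m-1)/3$ pairs are available. Select $\ell$ of them, and let $T_\zeta$ be the resulting basis matrix.

For $A_0$, take a basis of $W_0$ and a basis of $\im A_0$, extend their union to a basis of $\ker A_0$, and add preimages of the basis of $\im A_0$. In matching order, this gives a basis matrix $T_0$, independent of $\zeta$, in which $A_0$ acts as above with $\zeta=0$. Set $T=T_\zeta T_0^{-1}$. The assertion holds with $A_1=\zeta T_0ZT_0^{-1}$ for a $0/1$ matrix $Z$, provided that $\zeta\le\delta/(n\|T_0\|\|T_0^{-1}\|)$. Only powers $\zeta^j$ with $|j|\le n$ occur, so all numbers have polynomial length.
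\end{proof}

We now prove Theorem~\ref{thm:gap}(b). Fix a rational $\gamma\in(0,\varepsilon/4]$, and take $P$ and $E$ from Lemmas~\ref{lem:hash} and~\ref{lem:subspace}. By increasing $c$, we may assume that $k$ exceeds any given constant. Put
\[
\xi=\frac1{k\cdot d\cdot d!},\qquad P'=\{w\mid Fw\le g+\xi\mathbf 1\}.
\]
Then $P'$ contains every $w$ with $\|w\|\le\xi/d$. By Theorem~\ref{thm:sens}, each of its points is within $1/k$ of $P$. If $\varphi$ is unsatisfiable, it follows that
\begin{equation}\label{eq:near}
\dist(v,E)\le2k^{-1/2+2\gamma}\qquad\text{for all }(p,v)\in P'.
\end{equation}
If $\varphi$ is satisfiable, then $|J|>\dim E$, so some $y\ne0$ supported on $J$ is orthogonal to $E$. Its sign vector $v$ occurs in $P$, and $y^\tr(v-e)=\|y\|_1$ for all $e\in E$. Hence
\begin{equation}\label{eq:far}
\dist(v,E)\ge1\qquad\text{for some }(p,v)\in P'.
\end{equation}

Let $\kappa=\lfloor k^{1/2-2\gamma}/4\rfloor$, so that $\kappa\ge\rho+1$ for large $k$. Let $\Pi$ be the orthogonal projection onto $E$. Split the state as $x=(w,y,z)\in\R^d\times\R^f\times\R^{n-d-f}$, with $w=(p,v)$, and define
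\[
A_0x=\big(0,\ \kappa(I-\Pi)v,\ 0\big),\qquad X_0=P'\times[-1,1]^{n-d}.
\]
Let $W_0$ be the sum of $E$ in the $y$-block and $m-k$ coordinate axes in the $z$-block. Since $n-m\ge k^4\ge4d$, these axes exist, and $\rank A_0=f-k\le(n-m-1)/3$. Lemma~\ref{lem:transfer} therefore applies, and we use it with $\delta=\xi/(2d)$.

In the coordinates given by $T$, the successors of $x$ under unconstrained inputs form the set $A_0x+A_1x+W_0$. On $X_0\subseteq[-2,2]^n$, we have $\|A_1x\|\le\xi/d\le1/2$.

If $\varphi$ is unsatisfiable and $x\in X_0$, then~\eqref{eq:near} shows that $A_0x+W_0$ contains a point $(0,y,0)$ with $\|y\|\le1/2$. Adding $A_1x$ keeps this point in $X_0$. Thus $TX_0$ is freely invariant.

If $\varphi$ is satisfiable, then~\eqref{eq:far} gives $x\in X_0$ all of whose successors have $\|y\|\ge\kappa-1/2>\rho$. None of them lies in $(X_0)_\rho$.

Widening commutes with invertible linear maps. So $X=\theta TX_0$, with $\theta$ from Lemma~\ref{lem:scale}, has both required properties.

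\subsection{Tractability}

Let $X$ be control invariant. We show that some affine feedback law proves its $(1+\sqrt m)$-invariance. For each constraint row of $X$, evaluated at $Ax+Bu$, and each row of $\U$, evaluated at $u$, subtract the midpoint of its range.

The rows whose range is a single point give linear equations in $u$. These are solvable for every $x\in X$. Their solutions are $u_0(x)+u'$, where $u_0$ is affine and $u'$ ranges over a fixed subspace. Divide the other rows by the half-lengths of their ranges. Their values then form a vector $\psi(x)+Gu'$ with $\psi$ affine, and $Gu'$ ranges over a subspace $V$ of dimension at most $m$. Invariance says that $\dist(\psi(x),V)\le1$ on $X$.

Let $\Pi_V$ be a projection onto $V$ as in Theorem~\ref{thm:KS}. Since $I-\Pi_V$ vanishes on $V$,
\[
\|(I-\Pi_V)\psi(x)\|\le(1+\sqrt m)\dist(\psi(x),V)\le1+\sqrt m.
\]
Solving $Gu'=-\Pi_V\psi(x)$ by a linear right inverse gives the desired law.

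For $\rho=1+\lceil\sqrt m\rceil$, the existence of an affine law with $u(x)\in\U_\rho$ and $Ax+Bu(x)\in X_\rho$ on $X$ is a linear feasibility problem of polynomial size. This is the usual application of Farkas' lemma~\cite{Blanchini}. We accept if and only if this problem is feasible, which proves (a) and completes the proof of Theorem~\ref{thm:gap}. \qed

\begin{remark}
The exponents in Theorem~\ref{thm:gap} match when $n\ge m^4+m$. For fewer states, we do not claim that they do. For $m$ double integrators, for instance, the theorem gives hardness at tolerance $m^{1/8-\varepsilon}$. Also, our polytopes need not be centrally symmetric, and the threshold for symmetric candidates is not determined here.
\end{remark}

\section{Practical Implication}

Let $\mathcal C(Y)$ denote the maximal control invariant subset of $Y$. By Theorem~\ref{thm:main}, deciding whether $\mathcal C(X)=X$ is hard on each of the families named there. Theorem~\ref{thm:gap} shows that enlarging the admissible region, or searching for a more elaborate proof of invariance, does not remove the difficulty.

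\begin{corollary}\label{cor}
Consider a family of systems on which $k$ is constructibly unbounded, with $\U=[-1,1]^m$. Fix $\varepsilon\in(0,\frac12)$, and let $\rho=k^{1/2-\varepsilon}$.
\begin{enumerate}
\item[(a)] It is \textsc{coNP}-hard to distinguish $\mathcal C(X)=X$ from $X\not\subseteq\mathcal C(X_\rho)$.
\item[(b)] Unless $\textsc{NP}=\textsc{coNP}$, no sound, polynomial-time checkable proof system for $\rho$-invariance has proofs of polynomial length for all control invariant H-polytopes of these systems.
\end{enumerate}
\end{corollary}

\subsection{Proof of Corollary~\ref{cor}}

Given a formula of size $N$, construct a member of the family with $k\ge N^c$ and apply Theorem~\ref{thm:gap}(b). If the formula is unsatisfiable, then $\mathcal C(X)=X$. Otherwise some point of $X$ has no successor in $X_\rho$, so it lies outside $\mathcal C(X_\rho)$, and $X$ is not $\rho$-invariant. This proves (a). A proof system as in (b) would give short certificates for exactly the unsatisfiable formulas, which implies $\textsc{NP}=\textsc{coNP}$. \qed

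\section{Conclusion}

Among controllable systems with many inputs, only those whose state matrix has rank at most one, or is a suitable multiple of the identity, escape the hardness of verifying H-polytopes. For systems with $n\ge m^4+m$, the classical search for an affine feedback already achieves the best tolerance exponent of any polynomial-time method, unless $\textsc{P}=\textsc{NP}$. Outside the exceptional classes, efficient exact verification must therefore rely on having few inputs or on special structure in the constraint sets.

\end{document}
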